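\documentclass{article}

\usepackage{amsthm,amsmath,amssymb,dsfont,enumerate}
\usepackage[margin=30mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Lab}{\mathcal{L}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\law}[1]{\mathrm{Law}(#1)}
\newcommand{\ind}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\nmix}{n_{\mathrm{mix}}}
\newcommand{\sgn}{\mathrm{sgn}}

\title{Strongly Mixing Data Can Make Stochastic Gradient Langevin Dynamics
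Exponentially Slow in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lovas and R\'asonyi proved exponential convergence, a law of large numbers and a functional central limit theorem for stochastic gradient Langevin dynamics (SGLD) with bounded $\alpha$-mixing data. We show that these guarantees can degenerate in high dimension, even for the standard Gaussian target. In every large dimension $d$ we construct smooth, dissipative, non-convex losses with mean $\|\theta\|^2/2$ and a finitely dependent data stream with $\alpha(n)\le\exp(-n-d^{1/5})$. For every step size $\la\in[d^{-1/20},1/4]$, the mixing time and the asymptotic variance of a bounded observable are at least $e^{cd}$, and the limiting law is almost singular to the target. For Lipschitz, dissipative updates with a strongly monotone mean and small $\la$, we also find the exact order of the logarithm of the worst-case mixing time when the $\beta$-mixing coefficients have sum at most $p\ge1$. It is $\min\{1,\la p\}^2d$, provided that this quantity exceeds a constant multiple of $\log(1/\la)$.
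\end{abstract}

\section{Introduction}

Fix a step size $\la>0$ and a measurable map $H:\R^d\times\R^m\to\R^d$. The SGLD algorithm of Welling and Teh \cite{wt}, started at the origin, is the recursion
\begin{equation}\label{eq:sgld}
\theta_{n+1}=\theta_n-\la H(\theta_n,Y_n)+\sqrt{2\la}\,\xi_{n+1},\qquad\theta_0=0.
\end{equation}
The data stream $(Y_n)_{n\in\Z}$ is strictly stationary, and the $\xi_n$ are i.i.d.\ standard Gaussian vectors, independent of the data. When $h(\theta):=\E H(\theta,Y_0)$ is the gradient of a potential $U$, the iterates serve as approximate samples from the law $\pi\propto e^{-U}$.

Lovas and R\'asonyi \cite{LR} studied \eqref{eq:sgld} for bounded data and a dissipative $H$ of linear growth. They showed that $\law{\theta_n}$ converges exponentially fast to a limit $\mu_\la$. They also proved that time averages converge to integrals against $\mu_\la$ when the data are ergodic, and that an invariance principle holds when the $\alpha$-mixing coefficients of the data decay fast enough. The dimension is fixed in their work, and it is not among the parameters listed for the constants in their convergence theorem.

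We ask how far these results can be made uniform in the dimension. For non-convex $U$, bounds exponential in $d$ are familiar even with independent data, see \cite{rrt}. To isolate the effect of dependence we therefore take $U$ strongly convex and $H$ Lipschitz in $\theta$. With i.i.d.\ data and a small step size the scheme then contracts at a dimension-free rate \cite[Proposition 1]{pw}. It is natural to expect similar behaviour from a stream whose $\alpha$-mixing coefficients are all tiny. The following example is the basis of our proof that this is false.

\begin{example}\label{ex:checksum}
Each record in a stream carries a long random label, together with a short checksum of each of the previous $N$ labels. The checksum function is drawn afresh for every record. The future then reveals a small and unpredictable part of the past, so every fixed past event is almost independent of every fixed future event.

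An observer who has stored the last $N$ labels is in a different position. All the stored labels pass the next check, whereas a label chosen in advance almost never does. In high dimension the iterate $\theta_n$ has room for these labels and can act as such an observer. A term of the loss that is switched on by passed checks then contributes almost nothing to $U$, although it acts at almost every step of the algorithm.
\end{example}

In this article we turn Example \ref{ex:checksum} into a model with $U(\theta)=\|\theta\|^2/2$ for which SGLD needs $e^{cd}$ steps to approach its limit, has asymptotic variance at least $e^{cd}$, and converges to a law far from $\pi$. One model works for all step sizes in $[d^{-1/20},1/4]$. For small $\la$ we prove that every stationary stream gives a mixing time of at most $C\la^{-1}e^{Cd}$, so in this range of step sizes $\alpha$-mixing does not improve the order of the worst-case exponent. Absolute regularity does improve it. If the $\beta$-mixing coefficients have a bounded sum, the exponent drops from $d$ to $\la^2d$. This order is attained by a $1$-dependent stream once $\la^2d\ge C\log(1/\la)$.

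The later papers \cite{lovas,LT,LRT} extend the transfer of mixing in \cite{LR} to more general environments. They concern the decay in $n$ for a fixed model. The sampling error of SGLD with conditionally $L$-mixing data is bounded in \cite{six,five}, with constants that depend on $d$. For dependent data, \cite{six} assumes that every $H(\cdot,y)$ is strongly monotone, which makes the recursion contract along every data sequence. Our examples show that monotonicity of the mean cannot replace this hypothesis in a dimension-free theory. Dependence is known to create a stationary bias in stochastic approximation \cite{huo} and to cost a factor of the mixing time of the data in least squares regression \cite{bresler}. We know of no earlier lower bound for SGLD that is exponential in the dimension and is caused by dependence alone.

Several ingredients are classical. For the gap between $\alpha$- and $\beta$-mixing see \cite{bradley}. Dehling \cite{dehling} showed that $\alpha$-mixing does not allow approximation by independent variables in infinite dimension. Our estimate for checksums is a form of the leftover hash lemma \cite{ill}, and our upper bound uses coupling by a change of drift, as in \cite{atw}.

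The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}. The mixing coefficients of the checksum stream are estimated in Appendix \ref{ap}.

\section{The main results}\label{sec:main}

Our first hypothesis is the standing assumption of \cite{LR}.

\begin{assumption}\label{as:LR}
For some $\Delta,b,K,M>0$ we have $\|Y_0\|\le M$ a.s.\ and, for all $\theta$ and $y$,
$$
\langle H(\theta,y),\theta\rangle\ge\Delta\|\theta\|^2-b,\qquad
\|H(\theta,y)\|\le K(\|\theta\|+\|y\|+1).
$$
\end{assumption}

The second excludes slow convergence caused by the target.

\begin{assumption}\label{as:convex}
For some $L>0$ and all $\theta,\theta',y$,
$$
\|H(\theta,y)-H(\theta',y)\|\le L\|\theta-\theta'\|,\qquad
\langle h(\theta)-h(\theta'),\theta-\theta'\rangle\ge\Delta\|\theta-\theta'\|^2.
$$
\end{assumption}

We write $\dtv(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. For $n\ge1$, the coefficient $\alpha^Y(n)$ is the supremum of $|\P(A\cap A')-\P(A)\P(A')|$ over $A\in\sigma(Y_t,t\le0)$ and $A'\in\sigma(Y_t,t\ge n)$. The coefficient $\beta^Y(n)$ is the total variation distance between the joint law of $(Y_t)_{t\le0}$ and $(Y_t)_{t\ge n}$ and the product of their laws. Put
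$$
B^Y:=\sum_{n\ge1}\beta^Y(n)\in[0,\infty].
$$
The stream is $p$-dependent if $\alpha^Y(n)=0$ for $n>p$. In that case it is ergodic and $B^Y\le p$.

We use the following facts from \cite[Theorems 2.3 and 2.4]{LR}. Let Assumption \ref{as:LR} hold, let $\la<\Delta/K^2$, and let $\phi$ be measurable and of polynomial growth. Then $\law{\theta_n}$ converges in total variation to a probability $\mu_\la$. If $Y$ is ergodic, then $n^{-1}\sum_{j=1}^n\phi(\theta_j)\to\int\phi\,d\mu_\la$ a.s. If $\sum_n\alpha^Y(n)^{1-\epsilon}<\infty$ for some $\epsilon\in(0,1)$, then
$$
\sigma^2(\phi):=\lim_{n\to\infty}\frac1n\mathrm{Var}\Big(\sum_{j=1}^n\phi(\theta_j)\Big)
$$
exists and is the variance in the invariance principle. We define the mixing time by
$$
\nmix:=\min\{n:\ \dtv(\law{\theta_j},\mu_\la)\le1/4\text{ for all }j\ge n\}.
$$

All our examples belong to the following class, where $L_0$ is an absolute constant fixed in Lemma \ref{lem:model}.

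\begin{definition}
A \emph{Gaussian model} consists of a stationary stream with $\|Y_0\|\le2$ and a measurable loss $u(\theta,y)$, smooth in $\theta$, such that $H=\nabla_\theta u$ and, for all $\theta$ and $y$,
\begin{equation}\label{eq:gauss}
\E u(\theta,Y_0)=\tfrac12\|\theta\|^2,\qquad
\|H(\theta,y)-\theta\|\le\tfrac14\|\theta\|,\qquad
\|\nabla^2_\theta u(\theta,y)\|_{\mathrm{op}}\le L_0.
\end{equation}
\end{definition}

Such a model satisfies both assumptions with $\Delta=3/4$, $b=1$, $K=5/4$, $M=2$ and $L=L_0$. Hence the results of \cite{LR} are available for all $\la\le1/4$. The target $\pi$ is the standard Gaussian law, and the algorithm starts at its mode. We denote the first coordinate of $\theta$ by $\theta^1$.

\begin{definition}\label{def:trapped}
Let $\Theta\ge1$. The scheme \eqref{eq:sgld} is \emph{trapped at level $\Theta$} if
\begin{enumerate}[(a)]
\item $\dtv(\law{\theta_n},\mu_\la)\ge1-e^{-\Theta}$ for all $n\le e^\Theta$;
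\item $\mu_\la(|\theta^1|\ge\sqrt\Theta)\ge1-e^{-\Theta}$;
\item $\sigma^2(\phi)\ge e^\Theta$ for $\phi(\theta)=\sgn(\theta^1)$.
\end{enumerate}
\end{definition}

These properties correspond to the three conclusions of \cite{LR}. By (a), $\nmix>e^\Theta$. By (b), the limit in the law of large numbers for $|\theta^1|$ is at least $\sqrt\Theta/2$, while $\int|\theta^1|\,d\pi<1$. Property (b) also gives $\dtv(\mu_\la,\pi)\ge1-3e^{-\Theta/2}$. By (c), confidence intervals based on the central limit theorem have width at least of order $(e^\Theta/n)^{1/2}$.

\begin{theorem}\label{thm:alpha}
There are absolute constants $c,d_0>0$ such that for every $d\ge d_0$ there is a Gaussian model on $\R^d$ with the following properties. The stream takes finitely many values, it is $4d^{1/5}$-dependent, and
\begin{equation}\label{eq:alpha}
\alpha^Y(n)\le\exp(-n-d^{1/5}),\qquad n\ge1.
\end{equation}
For every $\la\in[d^{-1/20},1/4]$, the scheme is trapped at level $cd$.
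\end{theorem}

The next theorem shows that the exponent $d$ in the mixing time is the largest possible, and quantifies the gain from $\beta$-mixing.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:LR} and \ref{as:convex} hold. There are $C,\la_0>0$, depending only on $\Delta,b,K,M,L$, such that for all $d\ge1$ and $\la\le\la_0$,
\begin{equation}\label{eq:upper}
\nmix\le\frac C\la\Big(\log d+\exp\big(C\min\{1,\la B^Y\}^2d\big)\Big).
\end{equation}
The value $B^Y=\infty$ is allowed. If $\alpha^Y(n)\le e^{-n}$ for all $n$, then \eqref{eq:upper} also holds with $d\log(3/\la)$ in place of $B^Y$.
\end{theorem}

The dependence of the exponent on $\la$, $B^Y$ and $d$ is sharp.

\begin{theorem}\label{thm:beta}
There are absolute constants $c,C>0$ with the following property. Let $\la\le1/4$, let $p\ge1$ be an integer, and suppose that
\begin{equation}\label{eq:regime}
\min\{1,\la p\}^2d\ge C\log(1/\la).
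\end{equation}
Then there is a Gaussian model on $\R^d$, depending on $\la$ and $p$, whose stream is $p$-dependent and for which the scheme is trapped at level $c\min\{1,\la p\}^2d$.
\end{theorem}

\begin{corollary}\label{cor}
Let $\la$ be at most a sufficiently small absolute constant. For Gaussian models on $\R^d$ the following statements hold, with absolute constants.
\begin{enumerate}[i)]
\item For i.i.d.\ data, $\nmix\le C\la^{-1}\log(2d)$.
\item Under \eqref{eq:regime}, the supremum of $\log\nmix$ over models with $B^Y\le p$ is of exact order $\min\{1,\la p\}^2d$. The same is true over $p$-dependent models.
\item If $d\ge d_0$ and $\la\ge d^{-1/20}$, the supremum of $\log\nmix$ over models satisfying \eqref{eq:alpha} is of exact order $d$. The same is true over all models.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine the three theorems. In ii), use $\log d\le2\log(1/\la)+\la^2d$ and \eqref{eq:regime} to absorb the terms of \eqref{eq:upper} outside the exponential.
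\end{proof}

\begin{remark}
By i), for small $\la$ the loss in Theorem \ref{thm:alpha} gives mixing time $O(\la^{-1}\log d)$ when the stream is replaced by an i.i.d.\ one with the same marginal law. The slowdown is thus due to dependence alone.

We have not optimized the exponent $1/20$, and we do not determine its best value. Some polynomial restriction on $\la$ is necessary: under \eqref{eq:alpha}, the last part of Theorem \ref{thm:upper} gives $\nmix\le C\la^{-1}\log(2d)$ for $\la\le\min\{\la_0,d^{-2}\}$. Our matching upper bounds concern the mixing time. For the variance we prove lower bounds only.
\end{remark}

\section{Proofs}\label{sec:proofs}

Both lower bounds follow one plan. A block $x$ of coordinates records recent data. A function $a(x,y)$, which we call the gate, compares this record with the current observation. Its mean is small for every fixed $x$, but $a(x_n,Y_n)\ge7/8$ with overwhelming probability. The gate multiplies a potential that has two deep wells in the first coordinate. Subsections \ref{sub:loss} and \ref{sub:trap} show that any such gate traps the scheme, so that only the gates remain to be built. The upper bound is proved separately in Subsection \ref{sub:upper}.

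Throughout, $T:=\lceil1/\la\rceil$. Except in Subsection \ref{sub:upper}, we assume $\la\le1/4$, and $C$ denotes absolute constants. Gradients are measured in the Euclidean norm and Hessians in the operator norm.

\subsection{A family of losses}\label{sub:loss}

Put $\eps=10^{-4}$ and fix three smooth functions on $\R$ as follows.
\begin{itemize}
\item $G$ is non-decreasing, $G=0$ on $(-\infty,1/4]$ and $G=1$ on $[1/2,\infty)$.
\item $V$ is even and vanishes on $[-\eps,\eps]$. Moreover, $0\le V'\le1$ on $[0,\infty)$, $V'=1$ on $[2\eps,1]$ and $V'=0$ on $[2,\infty)$. In particular, $0\le V\le2$.
\item $\Psi'$ has compact support, $0\le\Psi'\le1$, and $\Psi'=1$ on $[-5,5]$.
\end{itemize}
Let $1\le k\le d/4$ and $0<r\le1$. For $x\in\R^k$ and $z\in\R$ we consider functions
\begin{equation}\label{eq:g}
g(x,z,y)=f(x,y)-r^2a(x,y)V(z/r),
\end{equation}
with $f$ and $a$ smooth in $x$. A bar denotes the mean over $y\sim\law{Y_0}$. We require that
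\begin{equation}\label{eq:adm}
|g|,\ \|\nabla_{x,z}g\|,\ \|\nabla^2_{x,z}g\|\le C_0,\qquad a\ge0,\qquad\bar a\le\eps.
\end{equation}
Here $C_0$ is an absolute constant, chosen large enough for the two constructions below.

For a small absolute constant $\gamma\in(0,1]$, put $\Lambda=\gamma^2d$ and $\Lambda_r=r^2\Lambda$. Neither construction of $g$ involves $\gamma$. Write $\theta=(\sqrt\Lambda\,z,\sqrt\Lambda\,x,w)$ with $w\in\R^{d-k-1}$, and set
\begin{equation}\label{eq:u}
u(\theta,y)=\tfrac12\|\theta\|^2+\Lambda\,G(4\|w\|^2/d)\,\big(g(x,z,y)-\bar g(x,z)\big).
\end{equation}
It suffices to define $g$ for $y$ in a Borel set carrying $\law{Y_0}$. For other $y$ we take $u=\|\theta\|^2/2$. Let $z_n,x_n,w_n$ be the components of $\theta_n$, and let $G_n=G(4\|w_n\|^2/d)$.

\begin{lemma}\label{lem:model}
There are absolute constants $\gamma$ and $L_0$ such that, under \eqref{eq:adm}, the loss \eqref{eq:u} satisfies \eqref{eq:gauss} and $\P(G_n\ne1)\le e^{-d/25}$ for all sufficiently large $n$.
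\end{lemma}

\begin{proof}
The mean of $u$ is clearly $\|\theta\|^2/2$. The gradient and the Hessian of $w\mapsto G(4\|w\|^2/d)$ are bounded by $C/\sqrt d$ and $C/d$. As a function of $\theta$, the second term of \eqref{eq:u} therefore has gradient at most $C\gamma\sqrt d$ and Hessian at most $C$. Its gradient vanishes unless $\|w\|\ge\sqrt d/4$. This proves \eqref{eq:gauss} for small $\gamma$.

Next, $\nabla_wu=(1+8\gamma^2G'(4\|w\|^2/d)(g-\bar g))w$, and for small $\gamma$ the scalar factor lies in $[1/2,3/2]$. Given $Y$ and the past, $w_{n+1}$ is thus Gaussian with covariance $2\la I$ and a mean of norm at least $\rho\|w_n\|$, where $\rho=1-3\la/2$. With $d'=d-k-1\ge d/2$ and $t\ge0$, we get
$$
\E e^{-t\|w_{n+1}\|^2}\le(1+4\la t)^{-d'/2}\,\E\exp\Big(-\frac{t\rho^2}{1+4\la t}\|w_n\|^2\Big).
$$
By induction, $\E e^{-t\|w_n\|^2}\le(1+2ts_n)^{-d'/2}$, where $s_n=2\la\sum_{j<n}\rho^{2j}$. The limit of $s_n$ is at least $2/3$. For large $n$, Markov's inequality with $t=1$ gives
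$$
\P(G_n\ne1)\le\P(\|w_n\|^2<d/8)\le e^{d/8}2^{-d/4}\le e^{-d/25}.\qedhere
$$
\end{proof}

Put $Z_n=z_n/r=\theta_n^1/\sqrt{\Lambda_r}$ and $\hat a_n=G_n(a(x_n,Y_n)-\bar a(x_n))$. Denoting by $\xi^x_n$ the $x$-block of $\xi_n$, we can write the first two components of \eqref{eq:sgld} as
\begin{align}
Z_{n+1}&=(1-\la)Z_n+\la\hat a_nV'(Z_n)+\sqrt{2\la/\Lambda_r}\,\xi^1_{n+1},\label{eq:Z}\\
x_{n+1}&=(1-\la)x_n-\la G_n\nabla_x(g-\bar g)(x_n,z_n,Y_n)+\sqrt{2\la/\Lambda}\,\xi^x_{n+1}.\label{eq:x}
\end{align}
The accumulated noise terms are
$$
O_{s,n}=\sqrt{2\la/\Lambda_r}\sum_{j=s+1}^n(1-\la)^{n-j}\xi^1_j,\qquad
O^x_n=\sqrt{2\la/\Lambda}\sum_{j=1}^n(1-\la)^{n-j}\xi^x_j.
$$
The coordinates of $O^x_n$ are independent centred Gaussians of variance at most $2/\Lambda$. Likewise $O_{s,n}$ has variance at most $2/\Lambda_r$, so
\begin{equation}\label{eq:OU}
\P(|O_{s,n}|>t)\le2e^{-t^2\Lambda_r/4},\qquad t>0.
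\end{equation}

\subsection{An open gate traps the scheme}\label{sub:trap}

\begin{lemma}\label{lem:trap}
There is an absolute constant $C_*$ with the following property. Assume \eqref{eq:adm}, and let $Y$ be bounded and finitely dependent. Suppose that $\Lambda_r\ge C_*\log(1/\la)$ and that, for all sufficiently large $n$,
\begin{equation}\label{eq:gate}
\P\big(a(x_n,Y_n)<7/8\big)\le\exp(-10^{-5}\Lambda_r).
\end{equation}
Then the scheme is trapped at level $10^{-9}\Lambda_r$.
\end{lemma}

\begin{proof}
By taking $C_*$ large, we may assume that $\Lambda_r$ is large and that $\log T$ is at most any prescribed small multiple of $\Lambda_r$.

\medskip\noindent
\emph{Entering a well.} For a time $s$, let $\varsigma$ be the sign of $Z_s$, with $\varsigma=1$ if $Z_s=0$. Call the trial at $s$ successful if
$$
\varsigma O_{s,s+j}\ge6\eps\big(1-(1-\la)^j\big)-\eps,\qquad0\le j\le3T.
$$
By symmetry, the conditional probability of success given $Y$ and $(\xi_j)_{j\le s}$ is a constant $p_*$. Shift the mean of each of the $3T$ variables $\varsigma\xi^1_{s+j}$ by $6\eps\sqrt{\la\Lambda_r/2}$. By \eqref{eq:OU}, success has probability at least $1-6Te^{-\eps^2\Lambda_r/4}\ge1/2$ under the shifted law. The relative entropy of the shifted law is $27\eps^2\la T\Lambda_r\le34\eps^2\Lambda_r$. The entropy inequality $Q(A)\log(1/P(A))\le\mathrm{KL}(Q\|P)+\log2$ now gives
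$$
p_*\ge\tfrac14\exp(-68\eps^2\Lambda_r)\ge\exp(-10^{-6}\Lambda_r).
$$

Suppose that the trial succeeds and that $\hat a_t\ge3/4$ on $[s,s+3T]$. We claim that $|Z_t|\ge1/2$ for some $t$ in this interval. We may take $\varsigma=1$. By \eqref{eq:Z},
$$
Z_{s+j}=(1-\la)^jZ_s+O_{s,s+j}+\la\sum_{i=0}^{j-1}(1-\la)^{j-1-i}\hat a_{s+i}V'(Z_{s+i}).
$$
Since $V'\ge0$ on $[-\eps,\infty)$, induction shows that $Z_{s+j}\ge O_{s,s+j}\ge-\eps$ and that all terms of the sum are non-negative. For $T\le j\le 3T$ we obtain $Z_{s+j}\ge O_{s,s+j}\ge6\eps(1-e^{-1})-\eps\ge2\eps$. If $Z_{s+j}<1/2$ for all $T\le j<3T$, then $V'(Z_{s+j})=1$ at these times. Hence $Z_{s+3T}\ge\frac34(1-e^{-2})>1/2$, which proves the claim.

\medskip\noindent
\emph{Staying in a well.} Consider an interval on which $\hat a_t\ge3/4$ and $|O_{0,t}|\le1/8$. The process $\tilde Z_t=Z_t-O_{0,t}$ satisfies $\tilde Z_{t+1}=(1-\la)\tilde Z_t+\la\hat a_tV'(Z_t)$. Suppose that $\tilde Z_t\ge3/8$, so that $Z_t\ge1/4$. If $Z_t\le1$, then $\tilde Z_{t+1}\ge\frac38(1-\la)+\frac34\la\ge\frac38$. If $Z_t>1$, then $\tilde Z_{t+1}\ge\frac34\cdot\frac78\ge\frac38$. Thus, once $Z_t\ge1/2$, the process stays in $[1/4,\infty)$ until the end of the interval. The negative side is symmetric.

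Let $J=\lceil\exp(2\cdot10^{-6}\Lambda_r)\rceil$ and let $n$ be large. Perform $J$ consecutive trials in $[n-3TJ,n]$. They all fail with probability at most $e^{-p_*J}$. By \eqref{eq:gate}, \eqref{eq:OU} and Lemma \ref{lem:model}, the probability that $\hat a_t<3/4$ or $|O_{0,t}|>1/8$ for some $t\in[n-3TJ,n+J]$ is at most
$$
(3T+2)J\big(e^{-10^{-5}\Lambda_r}+e^{-d/25}+2e^{-\Lambda_r/256}\big).
$$
As $\Lambda_r\le d$, we conclude that for all large $n$,
\begin{equation}\label{eq:well}
\P\big(Z_n,\dots,Z_{n+J}\text{ have the same sign and modulus at least }1/4\big)\ge1-e^{-10^{-6}\Lambda_r}.
\end{equation}
Letting $n\to\infty$ gives
\begin{equation}\label{eq:limit}
\mu_\la\big(|\theta^1|\ge\sqrt{\Lambda_r}/4\big)\ge1-e^{-10^{-6}\Lambda_r},
\end{equation}
which implies property (b) of Definition \ref{def:trapped}.

\medskip\noindent
\emph{The initial phase.} Since $V'=0$ on $[-\eps,\eps]$, we have $Z_n=O_{0,n}$ up to and including the first exit from this interval. Hence $\P(|Z_n|>\eps)\le2ne^{-\eps^2\Lambda_r/4}$. As $\eps^2/4=2.5\cdot10^{-9}$, comparison with \eqref{eq:limit} proves (a).

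\medskip\noindent
\emph{The variance.} Put $\varsigma_j=\sgn(Z_j)$. Given $Y$, the transitions of the chain are Gaussian with independent coordinates. Since $g$ is even in $z$, the means of $x_{j+1}$ and $w_{j+1}$ depend on $Z_j$ only through $|Z_j|$. The mean of $Z_{j+1}$ is $\varsigma_jm_j$, where
$$
m_j=(1-\la)|Z_j|+\la\hat a_jV'(|Z_j|)\ge(1-2\la)|Z_j|\ge0.
$$
Here we used $\hat a_j\ge-\eps$ and $V'(t)\le t/\eps$ for $t\ge0$. Therefore, given $Y$ and $(x_j,w_j,|Z_j|)_{j\le n}$, the law of $(\varsigma_1,\dots,\varsigma_n)$ is proportional to
$$
\prod_{j=1}^{n-1}\exp(b_j\varsigma_j\varsigma_{j+1}),\qquad b_j=\frac{\Lambda_rm_j|Z_{j+1}|}{2\la}\ge0.
$$
Under this law $\varsigma_1$ is uniform, and it and the products $\varsigma_j\varsigma_{j+1}$ are mutually independent. It follows that $\E\varsigma_i=0$ and $\E\varsigma_i\varsigma_j=\E\prod_{t=i}^{j-1}\tanh b_t\ge0$ for $1\le i<j$. By \eqref{eq:well}, $\E\varsigma_i\varsigma_j\ge1/2$ when $i$ is large and $i<j\le i+J$. Thus $\sigma^2(\sgn(\theta^1))\ge J$, and (c) follows.
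\end{proof}

\subsection{The checksum stream and its gate}\label{sub:stream}

In this subsection and the next, $d$ is larger than a suitable absolute constant. Set
$$
N=\lceil d^{1/10}\rceil,\qquad\delta=N^{-1/2},\qquad W=3N^2,\qquad k=N^7,\qquad r=1.
$$
Choose a prime $q\in[e^{30N^2},2e^{30N^2}]$. The set of labels is $\Lab=\Fq^{N+1}$, with the standard bilinear form $v\cdot l$. Let $\eta_t$ be uniform on $\Lab$ and $v_t$ uniform on $\Lab\setminus\{0\}$, for $t\in\Z$, all independent. Define
$$
Y^\circ_t=\big(\eta_t,\,v_t,\,(v_t\cdot\eta_{t-j})_{j=1}^N\big),\qquad
A_t=\{l\in\Lab:\ v_t\cdot l=v_t\cdot\eta_{t-j}\text{ for some }1\le j\le N\}.
$$
The set $A_t$ consists of the labels that pass the check at time $t$. It is a function of $Y_t^\circ$, and
\begin{equation}\label{eq:A}
\eta_{t-1},\dots,\eta_{t-N}\in A_t,\qquad\P(l\in A_t)\le N/q\quad\text{for every fixed }l.
\end{equation}

Call the window $\{0,\dots,W\}$ \emph{regular} if the following two conditions hold.
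\begin{itemize}
\item[(R1)] For $t,t'$ in the window, $\eta_t\in A_{t'}$ only if $t<t'\le t+N$.
\item[(R2)] For every $l\in\Lab$ there is an $i\in\{0,\dots,N+1\}$ such that $l\notin A_t\cup\{\eta_t\}$ for all $t$ with $2iN\le t<(2i+1)N$.
\end{itemize}
Regularity of other windows is defined by translation. The labels in a regular window are distinct: if $\eta_t=\eta_{t'}$ with $t<t'$, then $\eta_{t'}\in A_{t+1}$, contrary to (R1).

Let $F_n$ be the indicator that $\{n-W,\dots,n\}$ is not regular. Our stream is
$$
Y_n=(Y_n^\circ,F_n),
$$
and we identify its finite alphabet with a subset of $[0,1]$. Irregular windows are rare, but they are too frequent to be ignored over $e^{cd}$ steps. The flag $F_n$ will keep the gate open when they occur. The next lemma is proved in Appendix \ref{ap}.

\begin{lemma}\label{lem:stream}
The stream $Y$ is stationary, is $4d^{1/5}$-dependent and satisfies \eqref{eq:alpha}. Moreover, $\P(F_0=1)\le q^{-2/3}$.
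\end{lemma}

Choose unit vectors $e_l\in\R^k$, $l\in\Lab$, such that
\begin{equation}\label{eq:coh}
|\langle e_l,e_{l'}\rangle|\le N^{-3/2},\qquad l\ne l'.
\end{equation}
Independent random sign vectors divided by $\sqrt k$ have this property with positive probability. Indeed, a given pair fails with probability at most $2e^{-N^4/2}$ by Hoeffding's inequality, and there are $e^{O(N^3)}$ pairs. For a set $S$ of at most $N^{3/2}$ labels, the Gram matrix has norm at most $2$. Hence
\begin{equation}\label{eq:frame}
\sum_{l\in S}\langle x,e_l\rangle^2\le2\|x\|^2,\qquad
\Big\|\sum_{l\in S}c_le_l\Big\|^2\le2\sum_{l\in S}c_l^2.
\end{equation}

Put $\Phi(s,z)=G(s)(s+V(z))$, $C_1=\sup|\partial_s\Phi|$ and $R_1=2C_1+2$. Note that $\Phi\ge0$, that $\Phi=0$ for $s\le1/4$, and that $\partial_s\Phi=1$ for $s\ge1/2$. Fix a smooth non-increasing $\chi:[0,\infty)\to[0,1]$ with
$$
\chi=1\text{ on }[0,R_1^2],\qquad\chi=0\text{ on }[R_2^2,\infty),\qquad t|\chi'(t)|\le1/144.
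$$
A slowly decreasing function of $\log t$ will do, with $R_2$ an absolute constant. Write $s_l=\langle x,e_l\rangle$. For a data symbol $y$ with label $\eta$, set $A$ and flag $F$, define
\begin{equation}\label{eq:galpha}
g(x,z,y)=-\Psi(s_\eta)-\chi(\|x\|^2)\,\delta^2\sum_{l\in A}\Phi(s_l/\delta,z)-FV(z).
\end{equation}
The first term writes the new label into $x$. The second holds a stored label at height $\delta$ while it passes the checks. The function $g$ has the form \eqref{eq:g}, with gate
\begin{equation}\label{eq:aalpha}
a(x,y)=F+\chi(\|x\|^2)\,\delta^2\sum_{l\in A}G(s_l/\delta).
\end{equation}
Neither $Y$ nor $g$ depends on $\la$.

\begin{lemma}\label{lem:smooth}
If $\|x\|\le R_2$, then at most $32R_2^2N$ labels satisfy $s_l>\delta/4$. The function \eqref{eq:galpha} satisfies \eqref{eq:adm}, and $\|\nabla_x\bar g\|\le CN^{-3/4}$.
\end{lemma}

\begin{proof}
If the first claim failed, a set of $\lfloor32R_2^2N\rfloor+1\le N^{3/2}$ such labels would violate \eqref{eq:frame}.

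Let $\|x\|\le R_2$ and $\Sigma=\delta^2\sum_{l\in A}\Phi(s_l/\delta,z)$. Only labels with $s_l>\delta/4$ contribute to $\Sigma$ and its derivatives, so \eqref{eq:frame} applies. It gives
\begin{equation}\label{eq:Sigma}
0\le\Sigma\le\sum_{l:\,s_l>\delta/4}(\delta s_l+2\delta^2)\le36\sum_{l:\,s_l>\delta/4}s_l^2\le72\|x\|^2.
\end{equation}
The first and second derivatives of $\Phi$ are bounded. Each of $\nabla_x\Sigma$ and $\partial_z\nabla_x\Sigma$ is a combination of $O(N)$ vectors $e_l$ with coefficients $O(\delta)$, and so has norm $O(\delta\sqrt N)=O(1)$. The matrix $\nabla_x^2\Sigma=\sum_{l\in A}\partial_s^2\Phi\,e_le_l^\top$ has norm at most $2\sup|\partial_s^2\Phi|$. The derivatives $\partial_z\Sigma$ and $\partial_z^2\Sigma$ are $O(\delta^2N)=O(1)$. This proves the bounds on $g$ in \eqref{eq:adm}. By \eqref{eq:A} and Lemma \ref{lem:stream}, $\bar a\le q^{-2/3}+CN/q\le\eps$.

Taking the mean replaces the indicator of $l\in A$ by a weight of at most $N/q$. The second term of \eqref{eq:galpha} therefore contributes $O(N/q)$ to $\nabla_x\bar g$. The first contributes $-|\Lab|^{-1}\sum_l\Psi'(s_l)e_l$, whose squared norm is at most $|\Lab|^{-1}+N^{-3/2}$ by \eqref{eq:coh}.
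\end{proof}

\subsection{Proof of Theorem \ref{thm:alpha}}

Let $d^{-1/20}\le\la\le1/4$. Then $\la\ge\delta$ and $(1-\la)^N\le e^{-\sqrt N}$. Put $\zeta_t=\sqrt{2/\Lambda}\,\xi_t^x$. The following lemma is deterministic. It says that the gate is open at the end of any window in which the noise has small energy, whatever was stored in $x$ at the beginning.

\begin{lemma}\label{lem:memory}
Let $n\ge W$. Suppose that $G_t=1$ and $\|O^x_t\|\le1$ for $n-W\le t\le n$, and that
\begin{equation}\label{eq:energy}
\sum_{t=n-W+1}^n\|\zeta_t\|^2\le\frac1{2000}.
\end{equation}
Then $a(x_n,Y_n)\ge7/8$.
\end{lemma}

\begin{proof}
If $F_n=1$, the claim follows from \eqref{eq:aalpha}. Assume that the window is regular, and relabel its times as $0,\dots,W$. By \eqref{eq:x} and \eqref{eq:adm}, we always have $\|x_t-O^x_t\|\le2C_0$. Hence $\|x_t\|\le2C_0+1$ in the window.

Write $s_l(t)=\langle x_t,e_l\rangle$ and $\chi_t=\chi(\|x_t\|^2)$. Equation \eqref{eq:x} becomes
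\begin{equation}\label{eq:xalpha}
x_{t+1}=(1-\la\kappa_t)x_t+\la\Psi'(s_{\eta_t}(t))e_{\eta_t}+\la\sum_lh_l(t)e_l+\la\nabla_x\bar g+\sqrt\la\,\zeta_{t+1},
\end{equation}
where
$$
h_l(t)=\ind_{\{l\in A_t\}}\chi_t\,\delta\,\partial_s\Phi(s_l(t)/\delta,z_t),\qquad
\kappa_t=1+2|\chi'(\|x_t\|^2)|\,\Sigma.
$$
By \eqref{eq:Sigma} and the choice of $\chi$, we have $1\le\kappa_t\le2$, so $0\le1-\la\kappa_t\le1-\la$. Also $|h_l(t)|\le C_1\delta$, and $h_l(t)=0$ unless $s_l(t)>\delta/4$. Taking the scalar product with $e_l$ gives
\begin{equation}\label{eq:score}
s_l(t+1)=(1-\la\kappa_t)s_l(t)+\la\ind_{\{\eta_t=l\}}\Psi'(s_l(t))+\la h_l(t)+\la\epsilon_l(t)+\sqrt\la\,\langle\zeta_{t+1},e_l\rangle.
\end{equation}
By \eqref{eq:coh} and Lemma \ref{lem:smooth}, the remainder satisfies
$$
|\epsilon_l(t)|\le N^{-3/2}+CN\delta N^{-3/2}+CN^{-3/4}\le\delta/100.
$$
The noise will be controlled by the following consequence of the Cauchy--Schwarz inequality, valid for numbers or vectors $\psi_j$:
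\begin{equation}\label{eq:CS}
\sqrt\la\sum_{j\ge0}(1-\la)^j\|\psi_j\|\le\Big(\sum_{j\ge0}\|\psi_j\|^2\Big)^{1/2}.
\end{equation}

Call a label $l$ \emph{quiet} if $\sum_{t=1}^W\langle\zeta_t,e_l\rangle^2\le\delta^2/100$. Fewer than $N/8$ labels fail to be quiet. Otherwise the sum of these quantities over $\lceil N/8\rceil$ such labels would exceed $1/800$, while \eqref{eq:frame} and \eqref{eq:energy} bound it by $1/1000$. When \eqref{eq:score} is iterated for a quiet label over any part of the window, its last two terms contribute at most $\delta/100+\delta/10=0.11\delta$ in modulus.

\medskip\noindent
\emph{Step 1: old content is erased.} Let $l$ be quiet and take $i$ from (R2). For $2iN\le t<(2i+1)N$, the second and third terms of \eqref{eq:score} vanish. For as long as they continue to vanish, we have
$$
|s_l(t)|\le(2C_0+1)e^{-\sqrt N}+0.11\delta\le\delta/8,\qquad t\ge(2i+1)N.
$$
This bound in turn forces $h_l(t)=0$. By induction, it holds up to and including the next time at which $\eta_t=l$, or up to time $W$ if there is no such time. Put $t_1=(2N+3)N\ge(2i+1)N$. Since the labels in the window are distinct, we obtain for quiet $l$ that
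\begin{align}
|s_l(t)|\le\delta/8&\quad\text{for all }t_1\le t\le W,\text{ if }l\notin\{\eta_0,\dots,\eta_W\};\label{eq:erase1}\\
|s_l(t')|\le\delta/8&\quad\text{if }l=\eta_{t'}\text{ and }t_1\le t'\le W.\label{eq:erase2}
\end{align}

\medskip\noindent
\emph{Step 2: the cutoff becomes inactive.} Let $t\ge t_1$ and $h_l(t)\ne0$. By \eqref{eq:erase1} and (R1), either $l$ is not quiet or $l\in\{\eta_{t-N},\dots,\eta_{t-1}\}$. There are at most $9N/8$ such labels, so \eqref{eq:frame} gives $\|\sum_lh_l(t)e_l\|\le\frac32C_1$. Iterate \eqref{eq:xalpha} from time $t_1$ and use \eqref{eq:CS}. For $t_1+N\le t\le W$ this yields
$$
\|x_t\|\le(2C_0+1)e^{-\sqrt N}+1+\tfrac32C_1+CN^{-3/4}+2000^{-1/2}\le R_1.
$$
As $W-N\ge t_1+N$, we have $\chi_t=\kappa_t=1$ for $W-N\le t\le W$.

\medskip\noindent
\emph{Step 3: new labels are retained.} Let $W-N\le t'<W$, and suppose that $l=\eta_{t'}$ is quiet. By \eqref{eq:erase2}, the second term of \eqref{eq:score} equals $\la$ at time $t'$, and $h_l(t')=0$. By \eqref{eq:A}, $l\in A_t$ for $t'<t\le W$. At these times $h_l(t)=\delta$ whenever $s_l(t)\ge\delta/2$. Since $\la\ge\delta$, induction on $t$ gives
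$$
s_l(t)\ge(1-\la)^{t-t'-1}\la+\big(1-(1-\la)^{t-t'-1}\big)\delta-\delta/8-0.11\delta\ge\delta/2,\qquad t'<t\le W.
$$
Thus at least $7N/8$ distinct labels $l\in A_W$ have $G(s_l(W)/\delta)=1$. As $\chi_W=1$ and $\delta^2N=1$, the gate \eqref{eq:aalpha} is at least $7/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alpha}]
By Lemmas \ref{lem:model}, \ref{lem:stream} and \ref{lem:smooth}, we have a Gaussian model whose stream has the stated properties. A chi-square variable with $j$ degrees of freedom exceeds $t$ with probability at most $2^{j/2}e^{-t/4}$. For large $n$, the hypotheses of Lemma \ref{lem:memory} therefore fail with probability at most
$$
(W+1)\big(e^{-d/25}+2^{k/2}e^{-\Lambda/8}\big)+2^{kW/2}e^{-\Lambda/16000}.
$$
Since $kW=3N^9=o(d)$ and $\Lambda=\gamma^2d$, this is at most $\exp(-10^{-5}\Lambda)$ for large $d$. We also have $\Lambda\ge C_*\log(1/\la)$ for large $d$, because $\la\ge d^{-1/20}$. None of the lower bounds imposed on $d$ depends on $\la$. By Lemma \ref{lem:trap}, the scheme is trapped at level $10^{-9}\gamma^2d$.
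\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sub:upper}

Here $C$ and $\la_0<\min\{1,\Delta/K^2\}$ depend only on $\Delta,b,K,M,L$. Extend the noise to negative times and fix an integer $s\ge1$. Let $X'_n$, $n\ge-s$, follow \eqref{eq:sgld} from $X'_{-s}=0$. Let $X_n=\theta_n$ for $n\ge0$ and $X_n=0$ for $n<0$. The two processes use the same data and the same noise.

\begin{lemma}\label{lem:envelope}
There are random variables $\Gamma_n\ge1$, depending only on the noise, such that $\|X_n\|+\|X'_n\|\le\Gamma_n$ and $\E\Gamma_n\le C\sqrt d$ for all $n\ge-s$.
\end{lemma}

\begin{proof}
It suffices to treat $X$, since the argument for $X'$ is the same. Let $O_0=0$ and $O_{n+1}=(1-\la)O_n+\sqrt{2\la}\,\xi_{n+1}$, so that $\E\|O_n\|^2\le2d$. The difference $\tilde X_n=X_n-O_n$ satisfies $\tilde X_{n+1}=\tilde X_n-\la(H(X_n,Y_n)-O_n)$. Assumption \ref{as:LR} and Young's inequality give
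\begin{align*}
\langle H(X_n,Y_n)-O_n,\tilde X_n\rangle&\ge\tfrac\Delta2\|\tilde X_n\|^2-C(1+\|O_n\|^2),\\
\|H(X_n,Y_n)-O_n\|^2&\le C(1+\|\tilde X_n\|^2+\|O_n\|^2).
\end{align*}
For $\la\le\la_0$ it follows that $\|\tilde X_{n+1}\|^2\le(1-\la\Delta/2)\|\tilde X_n\|^2+C\la(1+\|O_n\|^2)$. Iteration bounds $\|\tilde X_n\|^2$ by a function of the noise whose mean is at most $Cd$.
\end{proof}

\begin{lemma}\label{lem:sync}
With $\varrho=\min\{1,\la B^Y\}$, we have
$$
\E\|X_n-X'_n\|\le C\sqrt d\,\big(e^{-\la\Delta n/2}+\varrho\big),\qquad n\ge0.
$$
If $\alpha^Y(n)\le e^{-n}$ for all $n$, the same holds with $\varrho=\min\{1,\la d\log(3/\la)\}$.
\end{lemma}

\begin{proof}
Put $\tilde H=H-h$ and
$$
\psi((x,x'),y)=\Big\langle\tilde H(x,y)-\tilde H(x',y),\frac{x-x'}{\|x-x'\|}\Big\rangle,
$$
with $\psi=0$ when $x=x'$. For fixed $(x,x')$ this function has mean zero under $\law{Y_0}$. It is Lipschitz in $(x,x')$ with constant $C$, because $\tilde H(\cdot,y)$ is $2L$-Lipschitz and
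$$
\Big\|\frac v{\|v\|}-\frac{v'}{\|v'\|}\Big\|\le\frac{2\|v-v'\|}{\|v'\|},\qquad v,v'\ne0.
$$
Let $S_n=(X_n,X'_n)$ and $D_n=\|X_n-X'_n\|$. Expanding $D_{n+1}^2$ and using $\sqrt{1+t}\le1+t/2$, we find for $\la L^2\le\Delta$ that
\begin{equation}\label{eq:D}
D_{n+1}\le(1-\la\Delta/2)D_n-\la\psi(S_n,Y_n),\qquad n\ge0.
\end{equation}

To estimate the last term, we remove the drift increments from $S_n$ one at a time and keep all the noise increments. Set
$$
I_t=\big(\ind_{\{t\ge0\}}H(X_t,Y_t),\,H(X'_t,Y_t)\big),\qquad
S^{(j)}=S_n+\la\sum_{t=n-j+1}^{n-1}I_t,\quad1\le j\le n+s+1.
$$
Then $S^{(1)}=S_n$, and $S^{(n+s+1)}$ depends only on the noise, so $\E\psi(S^{(n+s+1)},Y_n)=0$. Condition on the entire noise sequence. Both $S^{(j)}$ and $S^{(j+1)}$ are then functions of $(Y_t)_{t\le n-j}$, and they differ by at most $C\la\Gamma_{n-j}$. The difference $\psi(S^{(j)},y)-\psi(S^{(j+1)},y)$ is bounded by $C\la\Gamma_{n-j}$. Its mean is zero when $y$ is an independent copy of $Y_n$. By the definition of $\beta^Y(j)$ and Lemma \ref{lem:envelope},
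\begin{equation}\label{eq:tele}
\big|\E\psi(S^{(j)},Y_n)-\E\psi(S^{(j+1)},Y_n)\big|\le C\la\sqrt d\,\beta^Y(j).
\end{equation}
Summing gives $|\E\psi(S_n,Y_n)|\le C\la B^Y\sqrt d$. Insert this in \eqref{eq:D} and iterate. Together with the bound $\E D_n\le C\sqrt d$ from Lemma \ref{lem:envelope}, this proves the first claim.

For the second, put $j_0=\lceil(2d+1)\log(3/\la)\rceil$. We may assume $\la j_0\le1$, and it suffices to show that $|\E\psi(S_n,Y_n)|\le C\la j_0\sqrt d$. Use \eqref{eq:tele} with $\beta^Y(j)\le1$ for $j<j_0$. This is enough if $j_0\ge n+s+1$. Otherwise the term $\E\psi(S^{(j_0)},Y_n)$ remains. We have
$$
\|S^{(j_0)}\|\le\Gamma:=\Gamma_n+C\la\sum_{j=1}^{j_0-1}\Gamma_{n-j},\qquad\E\Gamma\le C\sqrt d.
$$
Given the noise, round $S^{(j_0)}$ to a $\la\Gamma$-net of the ball of radius $\Gamma$ in $\R^{2d}$ with at most $(3/\la)^{2d}$ points. This changes $\psi$ by at most $C\la\Gamma$. At each net point $S$, the variable $\psi(S,Y_n)$ is centred and bounded by $C\Gamma$. Its covariance with the indicator that $S$ is selected is at most $C\Gamma\alpha^Y(j_0)$ in modulus. Hence
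$$
|\E\psi(S^{(j_0)},Y_n)|\le C\sqrt d\,\big(\la+(3/\la)^{2d}e^{-j_0}\big)\le C\la\sqrt d.\qedhere
$$
\end{proof}

\begin{lemma}\label{lem:overlap}
Let $Q$ be the $T$-step kernel of \eqref{eq:sgld} along any fixed data sequence. If $\|x-x'\|\le R$, then
$$
\dtv(Q(x,\cdot),Q(x',\cdot))\le1-\omega_R,\qquad\omega_R:=\tfrac12e^{-(L+1)^2R^2/2}.
$$
\end{lemma}

\begin{proof}
Run the chain from $x$ and add $(1-j/T)(x'-x)$ to its position at step $j$. The resulting Markov chain starts at $x'$ and has law $Q(x,\cdot)$ at step $T$. Its transitions are Gaussian with covariance $2\la I$. Their means differ from those of \eqref{eq:sgld} by at most $\la LR+R/T\le\la(L+1)R$. By the chain rule and data processing,
$$
\mathrm{KL}(Q(x,\cdot)\|Q(x',\cdot))\le T\la(L+1)^2R^2/4\le(L+1)^2R^2/2.
$$
The Bretagnolle--Huber inequality $1-\dtv\ge\frac12e^{-\mathrm{KL}}$, see \cite[Lemma 2.6]{tsybakov}, gives the claim.
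\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Lemma \ref{lem:sync}, there are $n_0\le C\la^{-1}\log(2d)$ and $R=C(1+\varrho\sqrt d)$, independent of $s$, such that $\E D_n\le R/8$ for $n\ge n_0$. Let $\nu_n$ and $\nu'_n$ be the conditional laws of $X_n$ and $X'_n$ given $Y$. The sequence $\tau_n=\dtv(\nu_n,\nu'_n)$, $n\ge0$, is non-increasing.

The positive and negative parts of $\nu_n-\nu'_n$ both have mass $\tau_n$. By Kantorovich--Rubinstein duality, the optimal transport cost for $\|x-x'\|$ depends only on the difference of the two measures. These parts therefore admit a coupling of total cost at most $\E[D_n\mid Y]$. This coupling gives mass at least $\tau_n-\E[D_n\mid Y]/R$ to pairs at distance at most $R$. By Lemma \ref{lem:overlap},
$$
\tau_{n+T}\le\tau_n-\omega_R\big(\tau_n-\E[D_n\mid Y]/R\big).
$$
Taking expectations, we get $\E\tau_{n+T}\le(1-\omega_R)\E\tau_n+\omega_R/8$ for $n\ge n_0$. Thus $\E\tau_n\le1/4$ for all $n\ge n_0+T\lceil3/\omega_R\rceil$. By stationarity $X'_n$ has the law of $\theta_{n+s}$, so $\dtv(\law{\theta_n},\law{\theta_{n+s}})\le1/4$ for these $n$. Letting $s\to\infty$ gives $\nmix\le n_0+T\lceil3/\omega_R\rceil$, which proves both assertions.
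\end{proof}

\subsection{Proof of Theorem \ref{thm:beta}}

A single memory coordinate now suffices. It follows a slowly moving point determined by the data, and the gate tests whether it is close to that point.

Put $\varrho=\min\{1,\la p\}$, $J_0=10^6$, $r=\varrho/J_0^2$ and $k=1$. Let $\Pi$ be a Poisson process on $\R$ of intensity $J_0/p$, and set
$$
R_n=\min\{1,\,2\,\mathrm{dist}(n,\Pi)/p\},\qquad Y_n=(R_n,R_{n+1}).
$$
The sequences $(Y_t)_{t\le0}$ and $(Y_t)_{t\ge p+1}$ are determined by the parts of $\Pi$ to the left and to the right of $1+p/2$. Hence the stationary stream $Y$ is $p$-dependent. We have $\P(R_0>t)=e^{-J_0t}$ for $0\le t<1$. So $R_0$ has density at most $J_0$ on $[0,1)$ and an atom of mass $e^{-J_0}$ at $1$.

Define
$$
c_n=\varrho(R_n-\E R_0),\qquad v(Y_n)=\frac{c_{n+1}-(1-\la)c_n}\la.
$$
Then $|c_n|\le1$ and $|c_{n+1}-c_n|\le2\varrho/p\le2\la$. It follows that $|v(Y_n)|\le3$, and clearly $\E v(Y_0)=0$. Fix a smooth $\Upsilon:\R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $[-30,30]$ and satisfies $|\Upsilon'|\le1/20$. In \eqref{eq:g} take
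$$
f(x,Y_n)=-v(Y_n)\Psi(x),\qquad a(x,Y_n)=\Upsilon\big((x-c_n)/r\big).
$$
Because of the factor $r^2$ in \eqref{eq:g}, the function $g$ and its first two derivatives are bounded by an absolute constant. For fixed $x$, the gate vanishes unless $R_n$ lies in an interval of length $60/J_0^2$. Hence $\bar a\le60/J_0+e^{-J_0}\le\eps$. Thus \eqref{eq:adm} holds, and Lemma \ref{lem:model} yields a Gaussian model.

It remains to check \eqref{eq:gate}. Since $\bar f=0$ and $r^2|\partial_x(a-\bar a)|V\le r/5$, equation \eqref{eq:x} reads
$$
x_{t+1}-O^x_{t+1}=(1-\la)(x_t-O^x_t)+\la G_t\big(v(Y_t)\Psi'(x_t)+\epsilon_t\big),\qquad|\epsilon_t|\le r/5.
$$
In particular $|x_t-O^x_t|\le4$ for all $t$. Let $\ell=\lceil\la^{-1}\log(10/r)\rceil$, and suppose that $G_t=1$ and $|O^x_t|\le r/4$ for $n-\ell\le t\le n$. At these times $|x_t|\le5$, so $\Psi'(x_t)=1$. By the definition of $v$, the error $\tilde x_t=x_t-O^x_t-c_t$ satisfies
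$$
\tilde x_{t+1}=(1-\la)\tilde x_t+\la\epsilon_t,\qquad|\tilde x_{n-\ell}|\le5.
$$
Consequently $|x_n-c_n|\le r/2+r/5+r/4<r$, and $a(x_n,Y_n)=1$. For large $n$ we have shown that
$$
\P\big(a(x_n,Y_n)\ne1\big)\le(\ell+1)\big(e^{-d/25}+2e^{-\Lambda_r/64}\big).
$$
Here $\ell+1\le C\la^{-2}$, because $r\ge\la/J_0^2$, and $\Lambda_r=\gamma^2J_0^{-4}\varrho^2d$. If the constant in \eqref{eq:regime} is large enough, both \eqref{eq:gate} and $\Lambda_r\ge C_*\log(1/\la)$ follow. Lemma \ref{lem:trap} completes the proof.\qed

\appendix

\section{Proof of Lemma \ref{lem:stream}}\label{ap}

The variable $Y_n$ is a fixed function of the i.i.d.\ pairs $(\eta_t,v_t)$ with $n-W-N\le t\le n$. Hence $Y$ is stationary and $(W+N)$-dependent. For large $d$ we have $W+N\le4d^{1/5}$.

\medskip\noindent
\emph{Irregular windows.} Unless $t<t'\le t+N$, the label $\eta_t$ is independent of $A_{t'}$. By \eqref{eq:A}, condition (R1) fails with probability at most $(W+1)^2N/q$.

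For fixed $l$ and $i$, consider the event that $l\in A_t\cup\{\eta_t\}$ for some $t$ with $2iN\le t<(2i+1)N$. It has probability at most $2N^2/q$. It depends only on the pairs $(\eta_t,v_t)$ with $(2i-1)N\le t<(2i+1)N$, so these events are independent for different $i$. Thus (R2) fails with probability at most $q^{N+1}(2N^2/q)^{N+2}$. As $q\ge e^{30N^2}$, for large $N$ we get
$$
\P(F_0=1)\le\frac{(W+1)^2N+(2N^2)^{N+2}}q\le q^{-2/3}.
$$

\medskip\noindent
\emph{The stream without flags.} Write $\eta=(\eta_0,\eta_{-1},\dots,\eta_{1-N})$. Let $\mathcal G$ be generated by $(\eta_t,v_t)_{t\ge1}$ and by the products $v_t\cdot\eta_{-i}$ with $1\le t\le N$ and $0\le i<N$. Every $Y_t^\circ$ with $t\ge1$ is $\mathcal G$-measurable.

Let $A\in\sigma((\eta_t,v_t),t\le0)$, and put $\varphi(\eta)=\P(A\mid\eta)-\P(A)$. The pairs with positive indices are independent of $(A,\eta)$, so $\P(A\mid\mathcal G)-\P(A)=\E[\varphi(\eta)\mid\mathcal G]$. Expand the centred function $\varphi$ in the characters of $\Lab^N$:
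$$
\varphi=\sum_{\omega\ne0}\hat\varphi(\omega)\,\mathsf e_\omega,\qquad
\mathsf e_\omega(\eta)=\exp\Big(\frac{2\pi\mathrm i}q\sum_{j=0}^{N-1}\omega_j\cdot\eta_{-j}\Big).
$$
Let $\mathcal V$ be the span of $v_1,\dots,v_N$. Given $\mathcal G$, the vector $\eta$ is uniform on a coset of $(\mathcal V^\perp)^N$. Therefore $\E[\mathsf e_\omega(\eta)\mid\mathcal G]$ equals $\mathsf e_\omega(\eta)$ if $\omega\in\mathcal V^N$, and equals zero otherwise. The law of $\mathcal V$ is invariant under invertible linear maps. Hence a fixed non-zero vector lies in $\mathcal V$ with probability at most $(q^N-1)/(q^{N+1}-1)\le1/q$. Since $\mathcal V$ and $\eta$ are independent, Parseval's identity gives
$$
\E\big|\E[\varphi(\eta)\mid\mathcal G]\big|^2=\sum_{\omega\ne0}|\hat\varphi(\omega)|^2\,\P(\omega\in\mathcal V^N)\le\frac1q.
$$
It follows that $|\P(A\cap A')-\P(A)\P(A')|\le q^{-1/2}$ for every $A'\in\mathcal G$.

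\medskip\noindent
\emph{Adding the flags.} The variables $Y_t$, $t\le0$, are functions of $(\eta_t,v_t)_{t\le0}$. For $t>W$ the flag $F_t$ is $\mathcal G$-measurable. Every event in $\sigma(Y_t,t\ge1)$ therefore agrees with an event in $\mathcal G$ on $\{F_1=\dots=F_W=0\}$. Consequently
$$
\alpha^Y(1)\le q^{-1/2}+Wq^{-2/3}\le2e^{-15N^2}.
$$
For $n\le W+N$ we have $n+d^{1/5}\le5N^2$, so $\alpha^Y(n)\le\alpha^Y(1)\le\exp(-n-d^{1/5})$. For larger $n$ the coefficient is zero. This proves \eqref{eq:alpha}.\qed

\end{document}
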